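# Sharp bounds on the Gini gain lost by slicing grouped covariates in monotone classification models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Group screening by Gini impurity cuts each of the $m$ continuous covariates of a group into $J$ equal-frequency slices. We determine how much population purity gain this can destroy, and how much other cut points can save. The response has a fixed number $R$ of ordered classes and is stochastically increasing in the covariates. For independent covariates, the worst loss of equal-frequency slicing is asymptotic to $(R-1)m/(2J)$ as $J/m\to\infty$. Explicit cut points that are finer in the tails reduce it to $(R-1)\sqrt{2\pi m}/(2J)$ as $m\to\infty$ and $J/\sqrt m\to\infty$. This constant is optimal among cut points that ignore the response, and knowledge of the joint law improves it by exactly the factor $2/3$. For totally positive (MTP$_2$) covariates, the equal-frequency bound persists but the square-root improvement does not. For fixed $m$ and $J\to\infty$, equal-frequency slicing is then minimax among cut points that ignore the response, and even oracle cut points can lose $(R-1)(m-1-o(1))/(3J)$.

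**Keywords:** group feature screening; Gini impurity; slicing; monotone model; total positivity

**Mathematics Subject Classification:** 62H30, 60E15, 41A63

## 1. Introduction

Feature screening, introduced by Fan and Lv [5], reduces ultrahigh-dimensional data by ranking predictors with a simple index. For multi-class responses, Ni and Fang [13] used the information gain and sliced continuous covariates at their quantiles. He and Deng [9] extended this index to groups. Wang et al. [18] replaced entropy by Gini impurity and obtained the procedure GP-SIS, which slices every covariate of a group at the levels $j/J$.

The signal condition of [18] concerns the gain that remains after slicing. Proposition 2.2 of [18] states that this gain vanishes only under independence, but for fixed $J$ that needs a further assumption (see Section 2.1). It is therefore natural to ask how much gain slicing can destroy under a shape condition such as monotonicity, and whether $j/J$ are the right levels.

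The closest earlier results concern monotone functions of independent variables. Papageorgiou [15] studied their integration. Kunsch [11] bounded the error of piecewise constant approximation on a regular grid by $m/J$, by counting diagonals of cells. Harms and Yoshida [8] used equal-frequency grids of side $O(m/\varepsilon)$ to obtain error $\varepsilon$ under any product distribution, and Black [2] used the same reduction. We know of no earlier bound of smaller order in $m$ for other grids, nor of a sharp lower bound over all grids.

In this study, we optimize over all cut points. For independent covariates, side $O(\sqrt m/\varepsilon)$ suffices, and we find the optimal asymptotic constants with and without knowledge of the response. For MTP$_2$ covariates, where cells have unequal probabilities and counting does not apply, we prove that the order $m/J$ remains valid. A construction based on the carries in an addition shows that no cut points improve this order for large $J$. All results concern population gains.

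Section 2 defines the loss and the proposed cut points. Section 3 states the bounds, Section 4 evaluates an example, and Section 5 concludes. The proofs are in the Appendix.

## 2. Group slicing procedure

### 2.1. Purity gain and slicing loss

Let $Y\in\{1,\dots,R\}$ and put $L=R-1\ge1$. Let the group $X=(X_1,\dots,X_m)$ have a Lebesgue density and marginal distribution functions $F_k$. Write $U_k=F_k(X_k)$ and $\eta(x)=(P(Y=r\mid X=x))_{r\le R}$. The purity gain of the unsliced group is
$$GP=Gini(Y)-Gini(Y\mid X)=E\|\eta(X)-E\eta(X)\|^2 .$$

Let $J\ge2$. A *$J$-grid* $Q$ consists of $m$ partitions of $(0,1]$, one for each covariate, into at most $J$ intervals called slices. Let $S_k$ be the index of the slice containing $U_k$, and let $S=(S_1,\dots,S_m)$. The sliced gain is $GP_Q=Gini(Y)-Gini(Y\mid S)$, and the *slicing loss* is
$$\Delta_Q=GP-GP_Q=E\|\eta(X)-E[\eta(X)\mid S]\|^2 . \tag{2.1}$$
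Adding information to $S$ can only decrease (2.1).

If $U_k$ lies in the slice $(a,b]$, its relative position is $T_k=(U_k-a)/(b-a)$. On the same slice we define
$$\omega_k(u)=\frac{(u-a)(b-u)}{b-a}=E\operatorname{Var}(I\{U_k>u\}\mid S_k). \tag{2.2}$$

Without a shape condition, all of the gain can be lost. For independent covariates and $Y=1+I\{T_1>1/2\}$, we have $GP=1/2$ and $GP_Q=0$.

### 2.2. Choice of cut points

The *equal-frequency grid* of [18] has levels $j/J$. We propose the *cycloidal grid*, with levels and slice probabilities
$$u_j=\frac jJ-\frac{\sin(2\pi j/J)}{2J\sin(\pi/J)},\qquad w_j=u_j-u_{j-1}=\frac2J\sin^2\frac{(2j-1)\pi}{2J}. \tag{2.3}$$
For $J=4$, the cuts are at about $7.3\%$, $50\%$ and $92.7\%$. The squared sine is also the classical minimizer of Fisher information on an interval [1]. We mark the two grids by the subscripts eq and cy.

For a class of joint laws, we consider three worst-case losses:
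$$W^{\rm eq}=\sup_{P_X,\eta}\Delta_{\rm eq},\qquad W^{\rm un}=\sup_{P_X}\inf_Q\sup_\eta\Delta_Q,\qquad W^{\rm or}=\sup_{P_X,\eta}\inf_Q\Delta_Q .$$
The infima range over all $J$-grids. In the *unsupervised* case the grid may depend on the law of $X$, and in the *oracle* case on the law of $(X,Y)$. Clearly $W^{\rm or}\le W^{\rm un}\le W^{\rm eq}$.

## 3. Group slicing properties

Throughout, "increasing" means nondecreasing in every coordinate, and $R$ is fixed in all limits. We use the following conditions.

**Condition 1 (C1).** *For every $r$, the function $x\mapsto P(Y>r\mid X=x)$ is increasing.*

**Condition 2 (C2).** *$X$ has an MTP$_2$ density $p$, that is, $p(x)p(x')\le p(x\wedge x')p(x\vee x')$ for all $x,x'$.*

**Condition 3 (C3).** *The covariates $X_1,\dots,X_m$ are independent.*

Condition (C1) requires no smoothness. It covers cumulative logit and probit models after changes of sign. Condition (C2) is a standard form of positive dependence and follows from (C3). Let $\mathcal P_m$ be the class of laws satisfying (C1) and (C2), and let $\mathcal I_m\subset\mathcal P_m$ be the class satisfying (C1) and (C3).

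**Theorem 3.1 (Nonasymptotic bounds).**

*(a) Under (C1) and (C2), every grid satisfies*
$$\Delta_Q\le2\sum_{k=1}^mE[Y(2T_k-1)]. \tag{3.1}$$

*(b) For both $\mathcal I_m$ and $\mathcal P_m$, we have $W^{\rm eq}\le \frac{Lm}{2J}$. If $J\ge R$, then also $W^{\rm eq}\ge\frac{Lm}{2J}(1-L/J)^{m-1}$.*

*(c) Under (C1) and (C3), $\Delta_{\rm cy}\le L\sqrt m\tan\frac{\pi}{2J}\le2L\sqrt m/J$.*

With one slice per covariate, (3.1) is a continuous analogue of the Poincaré inequality for monotonic measures that follows from Duminil-Copin et al. [4]; see also Graham and Grimmett [6]. The factor $\sqrt m$ in (c) comes from a Cauchy–Schwarz step on first-order terms, as in Bshouty and Tamon [3] and Kunsch [11].

**Theorem 3.2 (Independent covariates).** *For the class $\mathcal I_m$, as $m\to\infty$ and $J/\sqrt m\to\infty$,*
$$W^{\rm un}\sim\frac{L\sqrt{2\pi m}}{2J},\qquad W^{\rm or}\sim\frac{L\sqrt{2\pi m}}{3J}.$$
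*The cycloidal grid attains the first value asymptotically.*

**Theorem 3.3 (Positively dependent covariates).** *Consider the class $\mathcal P_m$.*

*(a) For fixed $m$ and $J\to\infty$,*
$$JW^{\rm un}\to\frac{Lm}2,\qquad \frac{L(m-1)}3\le\liminf JW^{\rm or}\le\limsup JW^{\rm or}\le\frac{Lm}3 .$$

*(b) Let $R=2$. For all $m$ and $J$, and every $J$-grid $Q$ fixed in advance, some law in $\mathcal P_m$ has $\Delta_Q\ge\frac1{100}\min\{1,m/J\}$.*

Table 1 collects the constants.

**Table 1.** Leading term of $JW/(R-1)$.

| Cut points | Independent covariates | MTP$_2$ covariates |
|---|---|---|
| Equal-frequency | $m/2$ | $m/2$ |
| Best unsupervised | $\sqrt{2\pi m}/2$ | $m/2$ |
| Oracle | $\sqrt{2\pi m}/3$ | between $(m-1)/3$ and $m/3$ |

Note: the first row requires $J/m\to\infty$. The other rows hold in the limits of Theorems 3.2 and 3.3(a).

Screening is often done with small $J$, where the relevant quantity is the gain that survives.

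**Theorem 3.4 (Retained signal).** *Put $\kappa=(R^3-R)/3$.*

*(a) Under (C1) and (C3), if $GP=v$, then*
$$GP_{\rm eq}\ge\min\Big\{\frac v2,\frac{Jv^2}{8\kappa m}\Big\},\qquad GP_{\rm cy}\ge\min\Big\{\frac v2,\frac{J^2v^2}{16\kappa m}\Big\}.$$
*Under (C1) and (C2), both bounds hold with $m^2$ in place of $m$.*

*(b) Let $R=2$. For all $m$, $J$ and $0<v\le1/2$, some law in $\mathcal I_m$ has $GP=v$ and $GP_{\rm eq}\le8Jv^2/m$.*

*(c) Let $R=2$ and $m\ge4J^2$, and put $\epsilon=C(J^2/m)\log^2(m/J^2)$ for a suitable absolute constant $C$. Some law in $\mathcal I_m$ has $GP\ge1/2-\epsilon$ and $GP_Q\le\epsilon$ for every $J$-grid $Q$.*

Part (a) restores Proposition 2.2 of [18] under (C1) and (C2). For a binary response, the class $\mathcal I_m$ and $J\le m/v$, parts (a) and (b) show that the smallest value of the GP-SIS index $GP_{\rm eq}/\log(J^m)$ has exact order $Jv^2/(m^2\log J)$.

Part (c) and Theorem 3.1(c) identify the critical number of slices for binary responses in $\mathcal I_m$. If $J=o(\sqrt m)$, there is a law for which every grid loses almost all of the gain. If $J/\sqrt m\to\infty$, the loss of the cycloidal grid tends to zero uniformly. For equal-frequency slicing, the critical order is $m$.

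The constructions for Theorems 3.2 and 3.4(c) use a Poisson version of Talagrand's random monotone functions [17]. Mossel and O'Donnell [12] studied the noise sensitivity of such functions, and O'Donnell and Wimmer [14] used them to approximate majority. Nonuniform levels and random shifts are standard devices in quantization [7].

## 4. Numerical studies

We evaluate one model exactly. Let the covariates be independent, put $z=2^{-1/m}$, and let $Y=1+I\{\max_kU_k>z\}$. Thus one extreme measurement determines the class, and $GP=1/2$. Since $E[P(U_k\le z\mid S_k)^2]=z-\omega_k(z)$, a grid with common levels retains the fraction
$$GP_Q/GP=2\{1-\omega_1(z)/z\}^m-1 .$$

**Table 2.** Fraction of the gain retained with $J=10$.

| Grid | $m=3$ | $m=10$ | $m=30$ | $m=100$ |
|---|---|---|---|---|
| Equal-frequency | 0.96 | 0.57 | 0.16 | 0.04 |
| Cycloidal | 0.73 | 0.67 | 0.46 | 0.65 |

Equal frequencies do better here for the smallest group, but their retained gain collapses as the group grows. The cycloidal values fluctuate with the position of $z$ inside its slice.

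## 5. Conclusions

In monotone models, the worst-case room for improving the slicing step of GP-SIS depends on the dependence within the group. For independent covariates, tail refinement replaces $m$ by $\sqrt{2\pi m}$ in the loss, and this is asymptotically optimal among unsupervised grids. For MTP$_2$ covariates and fixed $m$, equal frequencies are already asymptotically minimax among such grids.

Several questions remain open. Theorem 3.3(a) does not cover $J$ comparable to $m$. We do not claim that the factor $m^2$ in Theorem 3.4(a) or the logarithms in Theorem 3.4(c) are sharp. The sampling error of the empirical index on the cycloidal grid is not studied here.

## Appendix

We write $e_r$ for the $r$th unit vector of $\mathbb R^R$, and $X'$ for a copy of $X$ that is conditionally independent of $X$ given $S$. An increasing rule $y$ with values in $\{1,\dots,R\}$, defined on a set $\Omega\subset\mathbb R^m$, extends to an increasing rule on $\mathbb R^m$: take the maximum of $y$ over the points of $\Omega$ below $x$, or $1$ if there are none. It therefore suffices to define our examples on a set carrying $X$.

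**Lemma 1** (Preston [16]; Karlin and Rinott [10]). *(i) Let $q_1,q_2$ be probability densities on $\mathbb R^d$ with $q_1(x)q_2(x')\le q_1(x\wedge x')q_2(x\vee x')$ for all $x,x'$. Then $\int fq_1\le\int fq_2$ for every bounded increasing $f$. (ii) Products and marginals of MTP$_2$ functions are MTP$_2$.*

**Lemma 2.** *Under (C2), every increasing $f:\mathbb R^m\to[0,1]$ satisfies*
$$E\operatorname{Var}(f(X)\mid S)\le\sum_kE[f(X)(2T_k-1)].$$

*Proof of Lemma 2.* View the slices as fixed intervals of $\mathbb R$, and $T_k$ as the conditional distribution function of $X_k$ within its slice. Convolution with a Gaussian density of covariance $\sigma^2I$ gives a positive density, which is MTP$_2$ by Lemma 1(ii) and converges to $p$ in $L^1$ as $\sigma\to0$. Both sides of the inequality converge as well. Hence we may assume that $p$ is such a convolution.

Put $f_k=E[f\mid S_1,\dots,S_k,X_{k+1},\dots,X_m]$, with $f_0=f$. These functions form a reverse martingale, so
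$$E\operatorname{Var}(f\mid S)=\sum_kE(f_{k-1}-f_k)^2 .$$
By (C2), the conditional densities of $(X_1,\dots,X_k)$ at two ordered values of the conditioning variables satisfy the hypothesis of Lemma 1(i). Thus each $f_k$ is increasing.

Fix $k$ and condition on $S_k=j$ for the rest of the proof. Let $Z=(S_1,\dots,S_{k-1},X_{k+1},\dots,X_m)$ and write $f_{k-1}=\psi(Z,T_k)$, where $\psi$ is increasing. Let $V$ be the conditional distribution function of $T_k$ given $Z$, evaluated at $T_k$. Then $V$ is uniform and independent of $Z$, and given $Z$, $f_{k-1}$ is an increasing function of $V$.

For increasing $g$ with values in $[0,1]$ and an independent copy $V'$ of $V$,
$$\operatorname{Var}g(V)\le\tfrac12E|g(V)-g(V')|=E[g(V)(2V-1)].$$
Therefore $E(f_{k-1}-f_k)^2\le E[f_{k-1}(2V-1)]$.

It remains to replace $V$ by $T_k$. For $0<t<1$, the difference $I\{T_k>t\}-I\{V>t\}$ is nonnegative when $T_k>t$ and nonpositive otherwise. Hence
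$$\begin{aligned}E[f_{k-1}(I\{T_k>t\}-I\{V>t\})]&\ge E[\psi(Z,t)(I\{T_k>t\}-I\{V>t\})]\\&=\operatorname{Cov}(\psi(Z,t),I\{T_k>t\})\ge0 .\end{aligned}$$
The last step applies Lemma 1(i) to the laws of $X$ given $T_k\le t$ and given $T_k>t$. Integration over $t$ gives $E[f_{k-1}V]\le E[f_{k-1}T_k]=E[fT_k]$. Now average over $j$ and sum over $k$. □

*Proof of Theorem 3.1.* (a) Let $\xi$ be an independent uniform variable and put
$$y_\xi(x)=1+\#\{r\le L:P(Y>r\mid X=x)>\xi\}.$$
This rule is increasing, and $\eta(x)=E_\xi e_{y_\xi(x)}$. Jensen's inequality and a union bound give
$$\Delta_Q=\tfrac12E\|\eta(X)-\eta(X')\|^2\le P(y_\xi(X)\ne y_\xi(X'))\le2\sum_{r=1}^LE\operatorname{Var}(I\{y_\xi(X)>r\}\mid S,\xi).$$
Lemma 2 and $E(2T_k-1)=0$ yield (3.1).

We record two consequences. Lemma 1(i), applied to the laws of $X$ given that $U_k$ lies in two ordered intervals, shows that $g_k(u)=E[Y\mid U_k=u]$ has an increasing version with values in $[1,R]$. Since $\omega_k'(U_k)=1-2T_k$, integration by parts gives
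$$\Delta_Q\le2\sum_k\int\omega_k\,dg_k . \tag{A.1}$$
Let $\phi$ be absolutely continuous with $\phi(0)=\phi(1)=0$, and put $\Phi=\sum_k\phi'(U_k)$, which has mean zero. If $\omega_k\le\phi$ for all $k$, then
$$\Delta_Q\le-2E[Y\Phi]\le L\,E|\Phi| . \tag{A.2}$$
For a random grid, the same bound holds for $E\Delta_Q$ if $E\omega_k\le\phi$.

(b) The upper bound follows from (A.1) and $\omega_k\le1/(4J)$. For the lower bound, take independent covariates and
$$Y=1+\#\{r\le L:\max_kU_k>1-(r-\tfrac12)/J\}.$$
With probability $m(L/J)(1-L/J)^{m-1}$, exactly one covariate lies in the top $L$ slices. On this event, $Y$ is uniform on two classes given $S$, so its impurity is $1/2$.

(c) Put $\theta=\pi/(2J)$ and $s_j=\sin(2j\theta)/(\sqrt{2J}\cos\theta)$. Then $s_0=s_J=0$ and $w_j=(s_{j-1}+s_j)^2$. Let $\phi$ be linear on each slice, with $\phi(u_j)=s_j^2$. At relative position $t$ in slice $j$,
$$\phi-\omega_k=(1-t)s_{j-1}^2+ts_j^2-t(1-t)w_j=\{(1-t)s_{j-1}-ts_j\}^2\ge0 .$$
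On this slice $\phi'=\tan\theta\cot((2j-1)\theta)$, so
$$\int\phi'^2=\tan^2\theta\cdot\frac2J\sum_{j=1}^J\cos^2((2j-1)\theta)=\tan^2\theta . \tag{A.3}$$
Under (C3), $E|\Phi|\le\sqrt m\tan\theta$. Finally, $\tan\theta\le2/J$ for $J\ge2$. □

For the lower bounds we use rules that depend on each $u_k$ only through the number $a_k$ of thresholds $\tau_{k1}<\tau_{k2}<\cdots$ below $u_k$. Let $\nabla_{ki}$ denote the increment when $a_k$ changes from $i-1$ to $i$. It is a function of the other coordinates.

**Lemma 3.** *Let the $U_k$ be independent and uniform on intervals $I_k$. Suppose that each $I_k$ is a union of slices of length at most $\delta|I_k|$, and that no slice contains two thresholds. If $Y=y(U)$ for a rule of the above form, then*
$$\Delta_Q\ge2\sum_{k,i}\frac{\omega_k(\tau_{ki})}{|I_k|}P(\nabla_{ki}y\ne0)-\delta^2\sum_{k<l}\sum_{i,j}P(\nabla_{ki}\nabla_{lj}e_y\ne0),$$
*where $\omega_k$ is given by the first expression in (2.2).*

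*Proof of Lemma 3.* Let $P_k$ average the $k$th coordinate over its slice. These are commuting orthogonal projections, and $\Delta_Q=\langle e_y,(1-\prod_kP_k)e_y\rangle$. Bonferroni's inequality on their joint eigenspaces gives
$$\Delta_Q\ge\sum_k\|(1-P_k)e_y\|^2-\sum_{k<l}\|(1-P_k)(1-P_l)e_y\|^2 .$$
Put $\chi_{ki}=(1-P_k)I\{u_k>\tau_{ki}\}$. For each $k$, these functions have disjoint supports and squared norms $\omega_k(\tau_{ki})/|I_k|\le\delta/4$. Moreover,
$$(1-P_k)e_y=\sum_i\chi_{ki}\nabla_{ki}e_y,\qquad(1-P_k)(1-P_l)e_y=\sum_{i,j}\chi_{ki}\chi_{lj}\nabla_{ki}\nabla_{lj}e_y .$$
A nonzero first difference of $e_y$ has squared length $2$, and a second difference has squared length at most $16$. □

**Shifted thresholds.** The following conventions treat the oracle and unsupervised cases together. Fix $\varepsilon\in(0,1)$ and an integer $n_0$. Refine a given $J$-grid by adding all multiples of $1/\lceil\varepsilon J\rceil$ and of $1/n_0$ as cuts. This cannot increase the loss. For large $J$, each coordinate then has at most $(1+2\varepsilon)J$ slices, of length at most $\delta=1/(\varepsilon J)$.

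- In the oracle case, put $\hat u=u$ and $\gamma=1/6$.
- In the unsupervised case, let $\hat u$ be the midpoint of the slice containing $u$ in the coordinate concerned, and put $\gamma=1/4$.

A slice of length $w$ contributes $\gamma w^2$ to $\int\omega_k(\hat u)\,du$. Hence, if $\rho\ge0$ is constant on slices, the Cauchy–Schwarz inequality gives
$$\int\rho(u)\,\omega_k(\hat u)\,du\ge\frac{\gamma\,(\int\sqrt\rho)^2}{(1+2\varepsilon)J}. \tag{A.4}$$

For a divisor $n$ of $n_0$ and a shift $s\in(0,1)$, the *thresholds of order $n$* are the points $\hat u$ with $u=(i-s)/n$, $1\le i\le n$. The $i$th threshold lies in $((i-1)/n,i/n)$, is within $\delta$ of $(i-s)/n$, and is nonincreasing in $s$. In the oracle case the thresholds do not depend on the grid.

**Poisson rules.** Let $\lambda(a)=\prod_k\lambda_k(a_k)$ on $\{0,\dots,K\}^M$, where each factor is positive and increasing. Then $\lambda(a)$ is the mass of $\{a':a'\le a\}$ under a product measure. Take a Poisson process with this intensity, and let $\Pi(a)$ count its points in $\{a':a'\le a\}$. The function $\Pi$ is increasing, and $\Pi(a)$ is Poisson with mean $\lambda(a)$.

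*Proof of Theorem 3.2.* Put $H(t)=t-\sin(2\pi t)/(2\pi)$, so that $H'(t)=2\sin^2\pi t$. Define the increasing function $h_*$ on $(0,1)$ by $h_*(H(t))=-\cot\pi t$. Substitution gives
$$\int h_*=0,\qquad\int h_*^2=1,\qquad\int\sqrt{h_*'}=\sqrt{2\pi}. \tag{A.5}$$

*Step 1: upper bounds.* The function $\phi$ in (A.3) satisfies
$$\int|\phi'/\tan\theta|^{5/2}\le\frac2J\sum_j\sin^{-1/2}((2j-1)\theta),$$
which is bounded in $J$. Lyapunov's theorem and uniform integrability give $E|\Phi|\sim\sqrt{2m/\pi}\tan\theta$. By (A.2), $\Delta_{\rm cy}\le(1+o(1))L\sqrt{2\pi m}/(2J)$ uniformly over $\mathcal I_m$.

For the oracle bound, put $\ell=1/(J-1)$ and cut at $H((j+s)\ell)$, $0\le j\le J-2$, with $s$ uniform. The distances from $u=H(t)$ to the ends of its slice are at most $A\ell\zeta$ and $A\ell(1-\zeta)$, where $A=2(\sin\pi t+\pi\ell)^2$ and $\zeta$ is uniform. Since $ab/(a+b)$ is increasing in $a$ and $b$, we get $E\omega_k(u)\le A\ell/6$. Also $\omega_k(u)\le\min\{u,1-u\}$. Thus, for every $\varepsilon>0$, we have $E\omega_k\le\phi_1+\phi_2$, where
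$$\phi_1(H(t))=(1+\varepsilon)\frac\ell3\sin^2\pi t,\qquad\phi_2(u)=\min\{u,1-u,C_\varepsilon\ell^3\}.$$
Here $\phi_1'=-(1+\varepsilon)(\pi\ell/3)h_*$ and $\int\phi_2'^2\le2C_\varepsilon\ell^3$. By (A.2), (A.5) and the central limit theorem,
$$W^{\rm or}\le(1+\varepsilon+o(1))\,L\,\frac{\pi}{3J}\sqrt{2m/\pi}.$$
Letting $\varepsilon\to0$ gives the required upper bound.

*Step 2: construction for the lower bounds.* Fix an increasing Lipschitz function $h$ on $[0,1]$ with $\operatorname{Var}h(U_1)=1$. Fix also integers $b$ and $K=n_0$, and numbers $\beta>0$ and $\varepsilon$. Constants in $O(\cdot)$ may depend on these choices and on $R$, but not on the grid.

Take independent uniform covariates and form $\lfloor m/(b+1)\rfloor$ batches. Each batch consists of one *shift* covariate and $b$ *working* covariates. Let $M$ be the number of working covariates. For each working covariate $U_k$, let $a_k$ count the thresholds $\tau_{ki}$ of order $K$ below $U_k$, using the shift of its batch. Then $a_k$ is increasing in all covariates, and $|a_k/K-U_k|\le1/K$. Put
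$$\Sigma=M^{-1/2}\sum_k\{h(a_k/K)-Eh(a_k/K)\}.$$

The batch sums are independent and bounded. Moving the thresholds to midpoints changes a batch sum with probability $O(\delta)$. Hence $\Sigma$ converges in law to $\sigma Z_0$, where $Z_0$ is standard normal and $\sigma$ depends only on $h,b,K$. For fixed $h$ and $b$, $\sigma\to1$ as $K\to\infty$, and we take $K$ so large that $\sigma>0$.

Use the Poisson rule with $\lambda=e^{\beta\Sigma}$ and set
$$Y=y(a)=\min\{R,1+\Pi(a)\}.$$
Every realization of $\Pi$ gives a law in $\mathcal I_m$. Let $\Psi(z)$ and $\nu(z)$ be the mean and variance of $\min\{R,1+\mathrm{Poi}(e^z)\}$. The function $\Psi'(z)=e^zP(\mathrm{Poi}(e^z)<L)$ is bounded and Lipschitz, with integral $L$. The function $\nu$ is continuous and vanishes at $\pm\infty$.

*Step 3: choice of a realization.* Raising one $a_k$ by one multiplies $\lambda$ by $1+\alpha$, where $\alpha=O(M^{-1/2})$. With $\lambda$ evaluated at the lower point,
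$$P_\Pi(\nabla_{ki}y\ge2)\le P(\mathrm{Poi}(\lambda)<L)(\alpha\lambda)^2=O(1/M).$$
Raising two coordinates adds three disjoint regions, of masses $\alpha\lambda$, $\alpha'\lambda$ and $\alpha\alpha'\lambda$. A nonzero second difference requires fewer than $L$ points below the lowest corner. It also requires a point in the third region, or points in both of the first two. Hence
$$P_\Pi(\nabla_{ki}\nabla_{lj}e_y\ne0)\le P(\mathrm{Poi}(\lambda)<L)(\lambda+\lambda^2)\alpha\alpha'=O(1/M).$$
Both estimates are uniform in $a$. By Markov's inequality with factor $4$, some realization of $\Pi$ satisfies
$$\begin{gathered}\sum_{k,i}P(\nabla_{ki}y\ge2)=O(1),\qquad\sum_{k<l}\sum_{i,j}P(\nabla_{ki}\nabla_{lj}e_y\ne0)=O(M),\\ E\{y-\Psi(\beta\Sigma)\}^2\le4E\nu(\beta\Sigma),\end{gathered} \tag{A.6}$$
where the probabilities now refer to the covariates. Fix this realization. In the oracle case (A.6) does not involve the grid, so one law serves for all grids.

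*Step 4: the loss.* Write $\omega_{ki}=\omega_k(\tau_{ki})\le\delta$, and for a function $f$ of $a$ define
$$\Gamma(f)=\sum_k\sum_{i=2}^{K-1}E[\omega_{ki}\nabla_{ki}f].$$
Reveal the shifts exactly and apply Lemma 3 conditionally on them. Since $I\{\nabla y\ne0\}\ge\nabla y-L\,I\{\nabla y\ge2\}$, (A.6) gives
$$\Delta_Q\ge2\Gamma(y)-O(\delta+M\delta^2)=2\Gamma(y)-o(\sqrt m/J). \tag{A.7}$$

Let $q_{ki}$ be the probability that $a_k=i$, given the shifts. For large $J$, $q_{ki}\ge1/(2K)$ when $1\le i\le K-1$. We have $\Gamma(f)=E[f\sum_k\Xi_k]$, where
$$\Xi_k=\sum_{i=2}^{K-1}\omega_{ki}\Big(\frac{I\{a_k=i\}}{q_{ki}}-\frac{I\{a_k=i-1\}}{q_{k,i-1}}\Big).$$
Given the shifts, the $\Xi_k$ are independent, centered and bounded by $2K\delta$. The Cauchy–Schwarz inequality and (A.6) yield
$$|\Gamma(y)-\Gamma(\Psi(\beta\Sigma))|\le4K\delta\sqrt{M\,E\nu(\beta\Sigma)}. \tag{A.8}$$

Let $\rho$ equal $\rho_i=K\{h(i/K)-h((i-1)/K)\}$ on $((i-1)/K,i/K]$ for $2\le i\le K-1$, and zero elsewhere. Let $\Sigma^{(k)}$ be $\Sigma$ without the batch of $k$. Then
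$$\nabla_{ki}\Psi(\beta\Sigma)=\frac{\beta\rho_i}{K\sqrt M}\{\Psi'(\beta\Sigma^{(k)})+O(M^{-1/2})\}.$$
The variable $\Sigma^{(k)}$ is independent of $\omega_{ki}$ and differs from $\Sigma$ by $O(M^{-1/2})$. Also $E\omega_{ki}=K\int_{(i-1)/K}^{i/K}\omega_k(\hat u)\,du$. By (A.4),
$$\Gamma(\Psi(\beta\Sigma))\ge\{E[\beta\Psi'(\beta\sigma Z_0)]+o(1)\}\frac{\gamma\sqrt M(\int\sqrt\rho)^2}{(1+2\varepsilon)J}.$$
Together with (A.7) and (A.8), this shows that the relevant worst-case loss $W$ satisfies
$$\liminf\frac{JW}{\sqrt M}\ge\frac{2\gamma(\int\sqrt\rho)^2}{1+2\varepsilon}E[\beta\Psi'(\beta\sigma Z_0)]-\frac{8K}\varepsilon\sqrt{E\nu(\beta\sigma Z_0)} .$$

Let $\beta\to\infty$. The last term vanishes, and $E[\beta\Psi'(\beta\sigma Z_0)]\to L/(\sigma\sqrt{2\pi})$. Next let $K\to\infty$, so that $\sigma\to1$ and $\int\sqrt\rho\to\int\sqrt{h'}$. Since $M/m\to b/(b+1)$, letting $b\to\infty$ and $\varepsilon\to0$ gives
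$$\liminf\frac{JW}{\sqrt m}\ge\frac{2\gamma L(\int\sqrt{h'})^2}{\sqrt{2\pi}} .$$
Finally, let $h$ run through the truncations of $h_*$, scaled to variance one. By (A.5), the bound tends to $2\gamma L\sqrt{2\pi}$. The values $\gamma=1/4$ and $\gamma=1/6$ give the two claims. □

*Proof of Theorem 3.3.* (a) Theorem 3.1(b) gives $W^{\rm un}\le Lm/(2J)$. Cuts at $(j+s)/(J-1)$, $0\le j\le J-2$, with $s$ uniform, satisfy $E\omega_k\le1/\{6(J-1)\}$. Hence $W^{\rm or}\le Lm/\{3(J-1)\}$ by (A.1). We turn to the lower bounds.

*Step 1: the covariates.* Fix $d\ge1$ and $K\ge2$. Let $(X_1,\dots,X_d)$ be uniform on
$$\Omega=\{x\in[0,1)^d:\lfloor K^{k-1}x_k\rfloor=\lfloor K^{k-1}x_d\rfloor\text{ for all }k\}.$$
This set is closed under $\wedge$ and $\vee$, so (C2) holds.

Let $D=(D_1,\dots,D_{d-1})$ consist of the first base-$K$ digits of $X_d$. The set $\Omega$ is a disjoint union of boxes of equal volume indexed by $D$, so these digits are independent and uniform. Given $D$, the $X_k$ are independent and uniform on the intervals $I_k$ of length $K^{1-k}$ with leading digits $D_1,\dots,D_{k-1}$. In particular, every marginal is uniform.

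*Step 2: the response.* Put $n_k=LK^{\min\{k,d-1\}}$ for $1\le k\le d$, and $n_0=n_d$. For a shift $s$, let $a_k$ count the thresholds of order $n_k$ that lie in $I_k$ and below $X_k$. Thus $0\le a_k\le LK$ for $k<d$, and $0\le a_d\le L$. Define the carries and the response by
$$c_d=a_d,\qquad c_k=\min\{L,(LD_k+c_{k+1}+a_k-LK)_+\}\quad(k<d),\qquad Y=1+c_1 .$$

Suppose that $x\le x'$ in $\Omega$ share the digits $D_1,\dots,D_{k-1}$, and that $s\le s'$. We show by downward induction that $c_k\le c_k'$. We have $a_k\le a_k'$, which settles $k=d$. For $k<d$ we also have $D_k\le D_k'$. If $D_k=D'_k$, the induction hypothesis gives $c_{k+1}\le c'_{k+1}$. Otherwise $LD_k+c_{k+1}\le LD_k'\le LD_k'+c_{k+1}'$. In both cases $c_k\le c'_k$. Taking $k=1$ shows that $Y$ is increasing in $(x,s)$.

*Step 3: propagation of a carry.* Let $G\subset[0,1)$ be the set of numbers whose first $d-1$ digits are nonzero, so that $|G|=(1-1/K)^{d-1}$. Consider a threshold $\tau_{ki}\in G$, and condition on $s$ and on $\tau_{ki}\in I_k$. This fixes $D_1,\dots,D_{k-1}$ at nonzero values. We claim that
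$$P(\nabla_{ki}y\ne0\mid s,\ \tau_{ki}\in I_k)=L/n_k+O(\delta), \tag{A.9}$$
where $\nabla_{ki}$ is the increment across $\tau_{ki}$.

First take the oracle thresholds. The counts $a_l$ and the remaining digits are then independent. If $k=d$, crossing the threshold raises $c_d$ by one. If $k<d$, it raises $a_k$ from $r-1$ to $r$, where $L<r\le LK$ because the $k$th digit of $\tau_{ki}$ is nonzero. This raises $c_k$ precisely when
$$LD_k+c_{k+1}+r-LK\in\{1,\dots,L\}.$$
For each value of $c_{k+1}$, exactly one $D_k\in\{0,\dots,K-1\}$ satisfies this condition. Since $c_{k+1}$ is independent of $D_k$, the probability is $1/K$.

For $l<k$, a rise of $c_{l+1}$ from $c-1$ to $c$ raises $c_l$ precisely when
$$a_l\in L(K-D_l)-c+\{1,\dots,L\}.$$
Since $1\le D_l\le K-1$ and $1\le c\le L$, these $L$ values lie in $\{1,\dots,LK-1\}$. Each has probability $1/(LK)$, so each transmission has probability $1/K$. The product of these probabilities is $K^{-\min\{k,d-1\}}=L/n_k$.

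Moving the thresholds to midpoints changes the other counts with conditional probability $O(\delta)$. This proves (A.9) in both cases.

*Step 4: the loss.* Let $s$ be uniform, and apply Lemma 3 given $(D,s)$. Since $d$ and $K$ are fixed, its last term is $O(\delta^2)$. The factor $1/|I_k|$ cancels the probability that $I_k$ contains a given threshold. By (A.9) and (A.4), the loss averaged over $s$ is at least
$$2L\sum_{k=1}^d\int_G\omega_k(\hat u)\,du-O(\delta^2)\ge\frac{2\gamma Ld\,(1-1/K)^{2(d-1)}}{(1+2\varepsilon)J}-O(J^{-2}).$$

In the unsupervised case take $d=m$. The law of $X$ does not depend on the grid, and for each grid some value of $s$ attains this bound. In the oracle case with $m\ge2$, take $d=m-1$ and use $s$ as an independent $m$th covariate. This gives a single law in $\mathcal P_m$, and revealing $s$ only decreases its loss. For $m=1$ the oracle lower bound is trivial. Now let $J\to\infty$, and then $K\to\infty$ and $\varepsilon\to0$.

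(b) Put $\theta=\min\{1/(16J),1/(4m)\}$. Call a coordinate *good* for $z$ if it has no cut in $(z-2\theta,z)$. For $z$ uniform on $(1/2,1)$, each coordinate is good with probability at least $1-4\theta J\ge3/4$. Fix a value $z$ with $g\ge m/2$ good coordinates.

Let $X$ be uniform on $[0,z]^m$ with probability $z$, and uniform on $(z,1]^m$ otherwise. This law is MTP$_2$ and has uniform marginals. Let $Y=2$ if some good coordinate exceeds $z-\theta$, and $Y=1$ otherwise.

Add cuts at $z-2\theta$ and $z$. If $X\in[0,z]^m$ and exactly one good coordinate exceeds $z-2\theta$, the conditional impurity is $1/2$. Since $2\theta/z\le1/m$,
$$\Delta_Q\ge g\theta(1-2\theta/z)^{g-1}\ge\frac{m\theta}{2e}\ge\frac1{100}\min\{1,m/J\}.\qquad\square$$

*Proof of Theorem 3.4.* (a) For the equal-frequency grid take $\phi(u)=\min\{u,1-u,1/J\}$, which dominates $\omega_k$ and has $\int\phi'^2=2/J$. For the cycloidal grid take $\phi$ from (A.3), which has $\int\phi'^2\le4/J^2$. In both cases $\Phi$ is a function of $S$. The Cauchy–Schwarz inequality gives
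$$\operatorname{Var}E[Y\mid S]\le\sum_r\Big(r-\frac{R+1}2\Big)^2GP_Q=\frac\kappa4\,GP_Q .$$
Hence (A.2) implies $\Delta_Q^2\le\kappa\,GP_Q\operatorname{Var}\Phi$. The variance of $\Phi$ equals $m\int\phi'^2$ under (C3) and is at most $m^2\int\phi'^2$ in general. Either $GP_Q\ge v/2$ or $\Delta_Q\ge v/2$, and the bounds follow.

(b) Take independent covariates and $Y=1+I\{\max_kU_k>1-\theta\}$. Choose $\theta$ so that $q=P(Y=2)\le1/2$ and $2q(1-q)=v$. Then $m\theta\le-\log(1-q)\le2q\le2v$.

If $2vJ>m$, the claim follows from $GP_{\rm eq}\le v$. Otherwise $\theta\le1/J$ and
$$P(Y=1\mid S)=\prod_k(1-\theta J\,I\{S_k=J\}).$$
The factors are independent, lie in $[0,1]$, and have variance at most $\theta^2J$. The variance of such a product is at most the sum of the variances. Hence $GP_{\rm eq}\le2m\theta^2J\le8Jv^2/m$.

(c) Take independent covariates, put $n=\lfloor m/2\rfloor$, and let $B_k=I\{U_{2k-1}+U_{2k}>1\}$ for $k\le n$. These are independent fair bits. Let $B'$ be the corresponding bits of $X'$. For every $J$-grid, the pairs $(B_k,B'_k)$ are independent, and revealing $U_{2k}$ gives
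$$P(B_k=1,B_k'=0)=E\operatorname{Var}(B_k\mid S)\ge\int\omega_{2k-1}\ge\frac1{6J}.$$
The correlation of $B_k$ and $B'_k$ therefore lies in $[0,\varrho]$, where $\varrho=1-2/(3J)$.

Let $Y=1+F(B)$ for an increasing Boolean function $F$, and put $f=F-1/2$. In terms of the Walsh coefficients of $f$,
$$E\{E[f(B)\mid S]\}^2=E[f(B)f(B')]\le N(F):=\sum_{A\subset\{1,\dots,n\}}\hat f(A)^2\varrho^{|A|}.$$
Consequently $GP_Q\le2N(F)$ for all $J$-grids, and $GP=1/2-2\hat f(\emptyset)^2\ge1/2-2N(F)$. Note that $N(F)=E[f(B)f(B'')]$, where the pairs $(B_k,B_k'')$ are independent and consist of fair bits with correlation $\varrho$.

Take the Poisson rule $F=I\{\Pi\ge1\}$ with $\lambda(b)=(\log2)\exp\{\alpha\sum_k(b_k-1/2)\}$ and $\alpha>0$. Then $E_\Pi f(b)=1/2-e^{-\lambda(b)}$ and
$$\operatorname{Cov}_\Pi(F(b),F(b''))=e^{-\lambda(b)-\lambda(b'')}(e^{\lambda(b\wedge b'')}-1)\le\lambda(b\wedge b'').$$
The map $z\mapsto\exp(-e^z\log2)$ is $1$-Lipschitz, and $E(B_k\wedge B_k'')=1/2-1/(6J)$. The Cauchy–Schwarz inequality and Hoeffding's lemma give
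$$E_\Pi N(F)\le\frac{\alpha^2n}4+\exp\Big(-\frac{\alpha n}{6J}+\frac{\alpha^2n}8\Big).$$
Put $x=n/J^2\ge2$ and $\alpha=6J(\log x)/n$. Then $\alpha^2n=36(\log x)^2/x$ is bounded, so $E_\Pi N(F)=O((\log x)^2/x)$. Some realization of $\Pi$ attains this bound. Since $m/(3J^2)\le x\le m/J^2$, the proof is complete. □
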